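# The Hayashi–Nagaoka Inequality Without Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hayashi–Nagaoka operator inequality turns binary tests $T_1,\dots,T_M$ into a decoder that obeys a union bound on every input state, at the price of the coefficients $1+c$ and $2+c+c^{-1}$. Cheng removed these coefficients from one-shot coding bounds by building the decoder from the channel output states instead. We ask whether they can be removed from the operator inequality itself, and show that they can if the quotient is changed. Let $S=\sum_kT_k$, and let $\Pi_m$ solve $S\Pi_m+\Pi_mS=2T_m$ on the support of $S$. Then $\{\Pi_m\}$ is a measurement and, in any dimension,
$$\mathbb 1-\Pi_m\le(\mathbb 1-T_m)+\sum_{k\ne m}T_k .$$
This measurement reports which of $M$ continuously monitoring detectors clicks first.

We also prove the following. (i) If the tests accept with probabilities $p_k$, the outcome is $m$ with probability at least $p_m^2/\sum_kp_k$. Uniformly in $M$, no decoder guarantees more in terms of $p_m$ and $\sum_kp_k$. (ii) Among the quotients attached to Petz's monotone metrics, ours is the only one that needs no coefficients. (iii) The factor $M-1$ in Cheng's coding bound cannot be reduced by any constant factor over the class of pairwise independent random codebooks, although classically it can be halved. (iv) Weak binary measurements in random order achieve coefficients arbitrarily close to one, up to an arbitrarily small additive term. (v) In finite dimensions, a circuit with at most $2\pi\sqrt M+17$ coherent calls to the tests meets the displayed bound exactly, and the order $\sqrt M$ is optimal.

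## 1. Introduction

Many decoders are assembled from binary tests. For each message $m\in\{1,\dots,M\}$ the receiver has a test $0\le T_m\le\mathbb 1$, designed to accept when $m$ was sent. A classical receiver runs every test and announces one that accepted. It errs only if the correct test rejects or an incorrect test accepts, so its decision rule $\{\Pi_m\}$ satisfies
$$\mathbb 1-\Pi_m\;\le\;(\mathbb 1-T_m)+\sum_{k\ne m}T_k .\tag{1}$$
No channel appears in Eq. (1). The decoder is fixed by the tests, and the bound holds for whatever it receives.

Quantum tests disturb one another, and the standard replacement for Eq. (1) is the inequality of Hayashi and Nagaoka [HN03, Lemma 2]. For $0\le A\le\mathbb 1$, $B\ge0$ and $c>0$,
$$\mathbb 1-(A+B)^{-1/2}A(A+B)^{-1/2}\le(1+c)(\mathbb 1-A)+(2+c+c^{-1})B .\tag{2}$$
It is applied with $A=T_m$ and $B=\sum_{k\ne m}T_k$. The second coefficient is at least $4$, and it diverges as the first approaches $1$. The same trade-off appears in the union bound for sequential measurements [OMW19].

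Cheng [Che23] records the general belief that these coefficients cannot be removed, and finds a way around them. He decodes with the pretty-good measurement of the channel output states. For a classical-quantum channel and any pairwise independent random codebook, he bounds the expected error probability by
$$\operatorname{Tr}\big[\rho_{\mathsf{XB}}\wedge(M-1)\rho_{\mathsf X}\otimes\rho_{\mathsf B}\big].\tag{3}$$
Here $\rho_{\mathsf{XB}}$ is the joint input-output state, $A\wedge B:=\frac12(A+B-|A-B|)$, and the Holevo–Helstrom theorem gives
$$\operatorname{Tr}[A\wedge B]=\min_{0\le T\le\mathbb 1}\ \operatorname{Tr}[A(\mathbb 1-T)]+\operatorname{Tr}[BT].\tag{4}$$

Thus Eq. (3) is precisely what Eq. (1) would give if it were available. However, Cheng's receiver must know the states that it is to distinguish, and the tests enter only the analysis. This suggests a question:

> *Is there a quantum measurement, built from the tests alone, that satisfies the classical union bound (1) as an operator inequality?*

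We answer it affirmatively. The coefficients in Eq. (2) come from dividing by $S=A+B$ as $S^{-1/2}AS^{-1/2}$. We use instead the *Jordan quotient*
$$A\oslash S:=2\int_0^\infty e^{-tS}A\,e^{-tS}\,\mathrm dt ,\tag{5}$$
which solves $\frac12(SX+XS)=A$. We show that for all $0\le A\le\mathbb 1$ and bounded $B\ge0$,
$$\boxed{\ \mathbb 1-A\oslash(A+B)\;\le\;(\mathbb 1-A)+B .\ }\tag{6}$$

The resulting decoder has a simple description. Couple the received system to $M$ detectors at once, the $m$-th with jump operator $\sqrt{2T_m}$, and announce the first one to click. With $S=\sum_kT_k$, the unnormalized state vector evolves by $e^{-tS}$ until a click occurs. The effect of the outcome $m$ is therefore $T_m\oslash S$. We call this the *first-click measurement*.

Our further results are as follows.

**(I) The bound is optimal.** The first-click measurement satisfies a nonlinear refinement of Eq. (1) (Theorem 2). Uniformly in $M$, this refinement cannot be improved, even by a decoder that knows the candidate states (Theorem 3).

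**(II) The quotient is unique.** In a class containing all of Petz's quotients, only the Jordan quotient satisfies Eq. (6). For the square-root and logarithmic quotients, a first coefficient equal to $1$ is impossible with any finite second coefficient (Theorem 4).

**(III) Cheng's bound is sharp under its hypotheses.** The classical dependence-testing bound [PPV10, Theorem 17] has $(M-1)/2$ where Eq. (3) has $M-1$. Both use only pairwise independence of the codewords. We show that under this hypothesis the lost bit cannot be recovered by any quantum decoder (Theorem 5).

**(IV) The bound can be implemented.** Weak versions of the individual tests approach it (Theorem 6). In finite dimensions, $O(\sqrt M)$ coherent calls to the tests attain it exactly, with no dependence on the dimension or on a condition number (Theorem 7).

Section 2 collects the properties of the Jordan quotient. Section 3 proves the inequality and its optimality, and compares it with earlier work. Section 4 gives the applications, and Section 5 lists open problems. Appendix A constructs a polynomial used in the circuit.

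## 2. The Jordan Quotient and Its Properties

All operators are bounded operators on a Hilbert space, which may be infinite-dimensional unless we say otherwise. We assume $M\ge2$. A *measurement* is a family $\Pi_m\ge0$ with $\sum_m\Pi_m\le\mathbb 1$, and the remaining outcome counts as an error. We read $0/0$ as $0$.

The map in Eq. (5) is the one that defines Helstrom's symmetric logarithmic derivative [Hel67]. Its interpretation through clicks comes from the theory of photon counting [SD81]. The following properties are standard.

**Fact (Properties of the Jordan quotient).** *Let $S\ge0$.*

1. *(Existence.) For $0\le A\le S$, the integral (5) converges strongly, and $A\oslash S\ge0$.*
2. *(Normalization.) If $A_m\ge0$ and $\sum_mA_m=S$, then $\sum_mA_m\oslash S$ is the support projection of $S$.*
3. *(Lyapunov equation.) For $0\le A\le S$, the operator $X=A\oslash S$ satisfies $SX+XS=2A$.*
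4. *(Invertible denominator.) If $S$ has a bounded inverse, then (5) converges for every $A$ and is the unique solution of $SX+XS=2A$. The map $A\mapsto A\oslash S$ is linear and order preserving.*

*Proof.* Let $X_\tau$ be the integral truncated at $\tau$. It increases with $\tau$, and
$$0\le X_\tau\le2\int_0^\tau Se^{-2tS}\,\mathrm dt=\mathbb 1-e^{-2\tau S},$$
with equality on the right when $A=S$. This gives 1 and 2.

Next, $SX_\tau+X_\tau S=2A-2e^{-\tau S}Ae^{-\tau S}$. Since $0\le e^{-\tau S}Ae^{-\tau S}\le Se^{-2\tau S}\le\mathbb 1/(2\tau)$, property 3 follows.

If $S$ has a bounded inverse, then $\|e^{-tS}\|$ decays exponentially, and the same computation applies to every $A$. Any solution $X$ satisfies $X=-\int_0^\infty\frac{\mathrm d}{\mathrm dt}(e^{-tS}Xe^{-tS})\,\mathrm dt=A\oslash S$. Linearity and order preservation are visible in Eq. (5). ∎

## 3. Main Result: A Coefficient-Free Operator Union Bound

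**Theorem 1 (Hayashi–Nagaoka inequality without coefficients).** *For $0\le A\le S$ and every real $\theta$,*
$$A\oslash S\;\ge\;2\theta A-\theta^2\|A\|\,S .\tag{7}$$
*In particular, Eq. (6) holds for $0\le A\le\mathbb 1$ and $B\ge0$. Moreover, every state $\rho$ satisfies*
$$\operatorname{Tr}[\rho\,(A\oslash S)]\;\ge\;\frac{(\operatorname{Tr}[\rho A])^2}{\|A\|\operatorname{Tr}[\rho S]} .\tag{8}$$

*Proof.* Put $X=A\oslash S$. By positivity and the Lyapunov equation,
$$0\le(\mathbb 1-\theta S)X(\mathbb 1-\theta S)=X-2\theta A+\theta^2SXS .$$
On the other hand,
$$SXS=2\int_0^\infty Se^{-tS}Ae^{-tS}S\,\mathrm dt\le2\|A\|\int_0^\infty S^2e^{-2tS}\,\mathrm dt=\|A\|\,S .$$
Together these give Eq. (7). For $S=A+B$, $\|A\|\le1$ and $\theta=1$ we obtain $X\ge A-B$, which is Eq. (6). Taking the expectation of Eq. (7) in $\rho$ and maximizing over $\theta$ gives Eq. (8). ∎

**Definition (First-click measurement).** Given tests $T_1,\dots,T_M$, put $S:=\sum_kT_k$ and $\Pi_m:=T_m\oslash S$.

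This is a measurement by the normalization property. Theorem 1 with $A=T_m$ now answers our question.

**Theorem 2 (Operator union bound).** *For arbitrary tests, the first-click measurement satisfies Eq. (1) for every $m$. Furthermore, for every state $\rho$, with $p_k:=\operatorname{Tr}[\rho T_k]$,*
$$\operatorname{Tr}[\rho\,\Pi_m]\;\ge\;\frac{p_m^2}{\sum_kp_k}.\tag{9}$$

The parameter $\theta$ belongs only to the analysis. One measurement satisfies Eq. (7) for all $\theta$, which is why Eq. (9) holds for all states at once.

*Remark 1 (Unequal protection).* Give the $k$-th detector a rate $w_k>0$, so that $S=\sum_kw_kT_k$ and $\Pi_m=(w_mT_m)\oslash S$. Eq. (7) with $\theta=1/w_m$ gives, for every $m$,
$$\mathbb 1-\Pi_m\le(\mathbb 1-T_m)+\sum_{k\ne m}\frac{w_k}{w_m}T_k .$$

*Remark 2 (Disturbance).* The same inequality controls the state after the click. Let $|\psi\rangle$ purify $\rho$, and let $\mathcal J_m(\cdot)=2\int_0^\infty\sqrt{T_m}e^{-tS}(\cdot)e^{-tS}\sqrt{T_m}\,\mathrm dt$ be the operation for outcome $m$. The operator $A=\sqrt{T_m}|\psi\rangle\langle\psi|\sqrt{T_m}$ satisfies $A\le S$, $\|A\|=p_m$ and $\langle\psi|A|\psi\rangle\ge p_m^2$. Hence Eq. (8) gives
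$$\langle\psi|\,\mathcal J_m(|\psi\rangle\langle\psi|)\,|\psi\rangle=\langle\psi|A\oslash S|\psi\rangle\ge\frac{p_m^3}{\sum_kp_k}.$$
The left side is the probability that the outcome is $m$ and that the system and its reference then pass a test for their original state.

*Remark 3 (Duality with Cheng's bound).* In finite dimensions, the bare existence of a measurement satisfying Eq. (1) can also be deduced from [Che23], and this is what led us to the question. For any $A_m\ge0$, Cheng's trace inequality and Eq. (4) show that the pretty-good measurement $\{\Lambda_m\}$ satisfies
$$\sum_m\operatorname{Tr}[A_m(\mathbb 1-\Lambda_m)]\le\sum_m\operatorname{Tr}\Big[A_m\wedge\sum_{k\ne m}A_k\Big]\le\sum_m\operatorname{Tr}\Big[A_m\Big(\mathbb 1-T_m+\sum_{k\ne m}T_k\Big)\Big];$$
see also [Wil26, Proposition 2.2]. The minimax theorem then yields one measurement that works for all $(A_m)$. That argument does not identify the measurement.

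### 3.1. Optimality of the Bound and of the Quotient

For commuting tests, choosing uniformly among the accepting tests gives Eq. (1) with a factor $\frac12$ in front of the sum. No such improvement is possible in general.

**Theorem 3 (Optimality, uniformly in $M$).** *Let $1\le d\le M$ be integers, let $p\in(0,1]$, and put $\Sigma=pM/d$. There are projections $T_m$ and states $\rho_m$ with $\operatorname{Tr}[\rho_mT_m]=p$ and $\sum_k\operatorname{Tr}[\rho_mT_k]=\Sigma$ such that every measurement satisfies*
$$\frac1M\sum_m\operatorname{Tr}[\rho_m\Pi_m]\le\frac{p^2}{\Sigma}+\frac{1-p}{M}.\tag{10}$$
*Consequently, any continuous function of $p_m>0$ and $\sum_kp_k$ that can be guaranteed in place of Eq. (9), for all $M$ and all tests, is at most $p_m^2/\sum_kp_k$. In particular,*
$$\mathbb 1-\Pi_m\le a(\mathbb 1-T_m)+b\sum_{k\ne m}T_k\quad\text{for all }m$$
*is attainable for every finite family of tests if and only if $a\ge1$ and $b\ge1$.*

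*Proof.* On the space with basis $|0\rangle,\dots,|d\rangle$, let $T_m$ project onto $d^{-1/2}\sum_{j=1}^de^{2\pi ijm/M}|j\rangle$. Then $\sum_mT_m=\frac MdP$, where $P=\mathbb 1-|0\rangle\langle0|$. The states $\rho_m=pT_m+(1-p)|0\rangle\langle0|$ have the stated acceptance probabilities. They all lie below $Y=pP+(1-p)|0\rangle\langle0|$, so
$$\sum_m\operatorname{Tr}[\rho_m\Pi_m]\le\operatorname{Tr}Y=pd+1-p .$$
This is Eq. (10).

For any $\Sigma\ge p$, letting $M\to\infty$ with $d/M\to p/\Sigma$ proves the second claim. An attainable pair $(a,b)$ therefore satisfies $1-a(1-p)-b(\Sigma-p)\le p^2/\Sigma$. Taking $\Sigma=p<1$ gives $a\ge1$. Taking $p=1$ and $\Sigma\downarrow1$ gives $b\ge1$. Sufficiency is Theorem 2. ∎

We next ask which other quotients would have worked. Let $f:(0,\infty)\to(0,\infty)$ be concave, with $f(1)=1$ and $f(x)=xf(1/x)$. For a positive definite matrix $S$ with eigenvalues $s_i$, define in its eigenbasis
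$$Q_f(A,S)_{ij}:=\frac{A_{ij}}{s_i\,f(s_j/s_i)} .$$
This class contains the quotients of all of Petz's normalized symmetric monotone metrics [Pet96]. The function $\sqrt x$ gives $S^{-1/2}AS^{-1/2}$. The function $(x-1)/\log x$ gives the logarithmic quotient used in [BT24, CL25]. The function $(1+x)/2$ gives $A\oslash S$.

**Theorem 4 (Uniqueness of the quotient).** *Let $f$ be as above and $b\ge1$. Suppose that*
$$\mathbb 1-Q_f(A,A+B)\le(\mathbb 1-A)+bB$$
*for all $2\times2$ matrices $0\le A\le\mathbb 1$ and $B\ge0$ with $A+B>0$. Then $f(0^+)>0$, which excludes the square-root and logarithmic quotients for every $b$. If $b=1$, then $f(x)=(1+x)/2$.*

*Proof.* Fix $s\in(0,1)$, and let $0<\delta<s$. Take
$$A=|u\rangle\langle u|,\qquad u=(\sqrt{1-\delta},\sqrt\delta),\qquad S=\operatorname{diag}(t,s),\qquad t=\frac{1-\delta}{1-\delta/s}.$$
Since $\langle u|S^{-1}|u\rangle=1$, we have $B:=S-A\ge0$. The hypothesis says that $N:=Q_f(A,S)-(1+b)A+bS$ is positive semidefinite. Its entries are
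$$N_{11}=\delta\Big(1+\frac{b-1}{s}\Big)+O(\delta^2),\qquad N_{22}=bs+O(\delta),\qquad N_{12}=\sqrt{\delta(1-\delta)}\Big(\frac1{tf(s/t)}-1-b\Big).$$
Divide $N_{12}^2\le N_{11}N_{22}$ by $\delta$ and let $\delta\to0$. This gives
$$\Big(\frac1{f(s)}-1-b\Big)^2\le b\,(b-1+s).$$
Hence $1/f(s)$ stays bounded as $s\to0$, which proves the first claim.

If $b=1$, the same inequality forces $f(0^+)=\frac12$. By concavity $f(x)\ge(1+x)/2$ on $(0,1]$, and the symmetry of $f$ extends this to all $x>0$. The function $f(x)-(1+x)/2$ is then concave, nonnegative, and zero at the interior point $x=1$. It therefore vanishes identically. ∎

The proof shows where the coefficients in Eq. (2) come from. Between an eigenvalue of $S$ near $1$ and a small eigenvalue $s$, Eq. (1) requires the entry of $A$ to be multiplied by about $2$. The Jordan quotient multiplies it by $2/(1+s)$, and the square-root quotient by $s^{-1/2}$.

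### 3.2. Comparison to Existing Results

Fix a state and a message $m$, and write $\alpha=1-p_m$ and $\beta=\sum_{k\ne m}p_k$. Table 1 lists error bounds for decoders built from tests. The sequential decoders use each test at most once, and for them $\beta$ need only include the tests preceding $m$.

| Decoder | Bound on the error probability |
|---|---|
| Sequential [Gao15] | $4(\alpha+\beta)$ |
| Square-root [HN03] and sequential [OMW19], with the best $c$ | $\alpha+2\beta+2\sqrt{\beta(\alpha+\beta)}$ |
| First-click (Theorem 2), optimal uniformly in $M$ | $\alpha+\dfrac{(1-\alpha)\beta}{1-\alpha+\beta}\;\le\;\alpha+\beta$ |

*Table 1. Union bounds that hold on every input state.*

For fixed $\alpha\in(0,1)$, the excess over $\alpha$ falls from order $\sqrt\beta$ to order $\beta$.

Earlier coefficient-free bounds concern measurements built from the states. They go back to Barnum and Knill [BK02] and Beigi and Gohari [BG14], and include [Che23] and the refinements in [BT24, CL25, Gou26]. Second-moment ratios like the one in Eq. (9) arise in that setting from data processing of the collision divergence. These are trace inequalities for the ensemble that defines the measurement. The same holds for the reductions to pairwise errors by Cheng and Liu [CL26] and Lee and Lami [LL26].

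Two works are close to ours in technique. Lee and Lami use the integral (5) and a completion of the square to compare the Hellinger distance with the Bures $\chi^2$-divergence [LL26, Appendices A and B]. Their extremal example, the regular simplex, is the case $p=1$, $d=M-1$ of Theorem 3. Bene Watts and Bostanci [BB24] study repeated *blended measurements*, a discrete-time counterpart of the first-click measurement, and we compare with their results in Section 4.3. For commuting operators, the first-click measurement is the proportional decision rule of Yassaee, Aref and Gohari [YAG13].

## 4. Applications in Quantum Information Theory

### 4.1. Packing with a Decoder That Does Not Depend on the Channel

**Proposition 1 (Packing from fixed tests).** *In each setting below, the first-click measurement has error probability $\varepsilon$ satisfying*
$$\varepsilon\le1-\frac{(1-\alpha)^2}{1-\alpha+(M-1)\beta}\le\alpha+(M-1)\beta .\tag{11}$$

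*(a) Random coding. Fix tests $T_x$ indexed by a finite input alphabet. Draw pairwise independent codewords $x(m)\sim p_{\mathsf X}$, and decode with the tests $T_{x(m)}$. For every channel $x\mapsto\rho^x_{\mathsf B}$, the expected error satisfies Eq. (11) with*
$$\alpha=\mathbb E_x\operatorname{Tr}[\rho_{\mathsf B}^x(\mathbb 1-T_x)],\qquad\beta=\mathbb E_x\operatorname{Tr}[\rho_{\mathsf B}T_x],\qquad\rho_{\mathsf B}=\mathbb E_x\rho_{\mathsf B}^x .$$

*(b) Position-based coding [AJW19]. Fix a test $T_{\mathsf{RB}}$, and decode on $\mathsf R_1\cdots\mathsf R_M\mathsf B$ with the tests $T_{\mathsf R_k\mathsf B}$. Suppose the state for message $m$ has marginal $\rho_{\mathsf{RB}}$ on $\mathsf R_m\mathsf B$ and marginal $\sigma_{\mathsf{RB}}$ on $\mathsf R_k\mathsf B$ for each $k\ne m$. Then its error satisfies Eq. (11) with $\alpha=\operatorname{Tr}[\rho_{\mathsf{RB}}(\mathbb 1-T)]$ and $\beta=\operatorname{Tr}[\sigma_{\mathsf{RB}}T]$.*

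*Proof.* Evaluate $\Pi_m\ge2\theta T_m-\theta^2S$ on the state for message $m$, and in (a) average over the codebook. In both cases,
$$1-\varepsilon\ge2\theta(1-\alpha)-\theta^2\big(1-\alpha+(M-1)\beta\big).$$
The optimal $\theta$ gives the first bound, and $\theta=1$ gives the second. ∎

Choosing the tests that attain Eq. (4) recovers Eq. (3) and the packing lemma of [Che23]. For a known channel we claim no new rate. The gain is that one explicit decoder has the guarantee (11) on every channel at once, including channels for which the tests were not designed.

### 4.2. The One-Bit Gap to the Dependence-Testing Bound

Theorem 3 concerns specially chosen families of states. One might expect a random codebook to avoid them, and so to recover the classical factor $\frac12$. We show that pairwise independence is not enough for this.

**Theorem 5 (Sharpness of Eq. (3) for pairwise independent codebooks).** *Let $q\ge2$ be a power of two, $M=q+2$ and $D=q^2+q+1$. There is a pure-state channel with a finite alphabet and output dimension $D$ such that, for the uniform input distribution:*

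1. *For $0<c\le1$, we have $\operatorname{Tr}[\rho_{\mathsf{XB}}\wedge c(M-1)\rho_{\mathsf X}\otimes\rho_{\mathsf B}]=c(M-1)/D$.*
2. *There is a pairwise independent random codebook of size $M$, every realization of which has average error at least $1/M$ under every decoder.*
3. *A mutually independent codebook of size $M$ can be decoded with expected average error at most $(M-1)/(2D)$.*

*Since $D/(M(M-1))\to1$ as $q\to\infty$, there is no $c<1$ for which Eq. (3), with $c(M-1)$ in place of $M-1$, holds for all channels and all pairwise independent codebooks.*

*Proof.* The projective plane over $\mathbb F_q$ has $D$ points and $D$ lines. Each line has $q+1$ points, each point lies on $q+1$ lines, and two distinct lines meet in exactly one point. Index an orthonormal basis by the points. An input is a pair $x=(\ell,s)$ consisting of a line and a sign pattern $s:\ell\to\{\pm1\}$. Its output is
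$$|\psi_x\rangle=\frac1{\sqrt{q+1}}\sum_{z\in\ell}s(z)|z\rangle .$$
The average output is $\rho_{\mathsf B}=\mathbb 1/D$. Since $\operatorname{Tr}[|\psi_x\rangle\langle\psi_x|\wedge\mu\mathbb 1]=\mu$ for $0\le\mu\le1$, claim 1 follows.

For claim 2 we use the dual of the regular hyperoval, namely the $M$ lines with coordinate vectors
$$(1,t,t^2)\quad(t\in\mathbb F_q),\qquad(0,1,0),\qquad(0,0,1).$$
Any three of these vectors are linearly independent. Indeed, in characteristic two the relevant determinants are a Vandermonde determinant, $t-t'$, $(t-t')^2$, or $1$. So no three of the lines are concurrent, and the $q+1$ points of each line are exactly its intersections with the other $q+1$ lines.

Draw the codewords $x(m)=(\ell_m,s_m)$ as follows.

- With probability $1/D$, let all $\ell_m$ equal one uniformly random line, and choose all signs independently and uniformly.
- Otherwise, obtain $\ell_1,\dots,\ell_M$ by applying a uniformly random element of $\mathrm{GL}_3(\mathbb F_q)$ to the vectors above. Choose independent uniform signs $u_m$, and $\xi_{mk}$ for $m<k$. Put $\xi_{km}=-\xi_{mk}$ and $s_m(\ell_m\cap\ell_k)=u_m\xi_{mk}$.

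Fix $m\ne k$. In the second case $(\ell_m,\ell_k)$ is a uniform ordered pair of distinct lines, so overall it is a uniform ordered pair of lines. Given the lines, the patterns $s_m$ and $s_k$ are independent and uniform in both cases. To see this in the second case, note that the two signs at the common point are $u_m\xi_{mk}$ and $-u_k\xi_{mk}$, and that each of the other $2q$ signs contains its own independent $\xi$. The codewords are therefore uniform and pairwise independent.

In the first case, the output vectors lie in a space of dimension $q+1=M-1$. In the second case, $\sum_mu_m|\psi_{x(m)}\rangle=0$. So the projection $P$ onto their span always has rank at most $M-1$, and every measurement satisfies
$$\sum_m\langle\psi_{x(m)}|\Pi_m|\psi_{x(m)}\rangle\le\sum_m\operatorname{Tr}[P\,\Pi_m]\le M-1 .$$
This proves claim 2.

For claim 3, let $P_m$ project onto the span of the first $m$ output vectors, with $P_0=0$. Use the Gram–Schmidt measurement $\Pi_m=P_m-P_{m-1}$. The error for message $m$ is $\langle\psi_{x(m)}|P_{m-1}|\psi_{x(m)}\rangle$. By mutual independence its mean is $\mathbb E\operatorname{Tr}[P_{m-1}]/D\le(m-1)/D$. Averaging over $m$ completes the proof. ∎

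Already for $q=2$, the pairwise independent codebook has error at least $1/4$, while the dependence-testing expression equals $3/14$. The obstruction is a linear dependence among all $M$ output vectors, which no pair of codewords reveals. Theorem 5 is a statement about codebook ensembles. It does not say that the best code fails the dependence-testing bound.

### 4.3. Sequential Decoding by Weak Measurements

The detectors need not act simultaneously. Fix a strength $\eta\in(0,1]$ and an abort parameter $\gamma>0$, and repeat the following round.

1. With probability $2\eta\gamma/(M+2\eta\gamma)$, abort.
2. Otherwise choose $k$ uniformly, and perform a binary measurement whose "no" outcome has Kraus operator $\mathbb 1-\eta T_k$. On "yes", output $k$ and stop.

The expected number of binary measurements is at most $M/(2\eta\gamma)$. For projections and $\eta=1$, these are the original projective tests.

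**Theorem 6 (Sequential union bound).** *Let $E_m$ be the effect for output $m$, and let $S=\sum_kT_k$. For every state $\rho$,*
$$\operatorname{Tr}[\rho E_m]\ge\Big(1-\frac\eta2\Big)\frac{p_m^2}{\gamma+\sum_kp_k},\qquad\text{and}\qquad\sum_{m=1}^ME_m\le\frac S\gamma .\tag{12}$$
*If $\eta<\frac12$, then also*
$$\mathbb 1-E_m\le\frac1{1-2\eta}\Big((1+2\eta)(\mathbb 1-T_m)+\sum_{k\ne m}T_k+\gamma\mathbb 1\Big).\tag{13}$$

*Proof.* Conditioning on the first round gives
$$(M+2\eta\gamma)E_m=\mathbb 1-(\mathbb 1-\eta T_m)^2+\sum_k(\mathbb 1-\eta T_k)E_m(\mathbb 1-\eta T_k).$$
After expansion, this is a Lyapunov equation for the invertible operator $S_\gamma=S+\gamma\mathbb 1$. Property 4 of the Fact yields
$$E_m=\Big(T_m-\frac\eta2T_m^2+\frac\eta2\sum_kT_kE_mT_k\Big)\oslash S_\gamma .\tag{14}$$
The numerator is at least $(1-\eta/2)T_m$, so Eq. (8) gives the first bound in Eq. (12).

In the same way, the abort effect $E_0=\mathbb 1-\sum_{m=1}^ME_m$ satisfies
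$$E_0=\Big(\gamma\mathbb 1+\frac\eta2\sum_kT_kE_0T_k\Big)\oslash S_\gamma\ge\gamma S_\gamma^{-1}\ge\mathbb 1-S/\gamma .$$
This is the second bound.

Finally, put $F=\mathbb 1-E_m$, and keep only the term $k=m$ in Eq. (14). The numerator is then $A=T_m-\frac\eta2T_mFT_m$, and $0\le A\le T_m$. Eq. (7) gives $E_m\ge2A-S_\gamma$, that is,
$$F\le(\mathbb 1-T_m)+\sum_{k\ne m}T_k+\gamma\mathbb 1+\eta\,T_mFT_m .$$
Moreover,
$$T_mFT_m\le2F+2(\mathbb 1-T_m)F(\mathbb 1-T_m)\le2F+2(\mathbb 1-T_m).$$
Substituting and rearranging proves Eq. (13). ∎

Both coefficients in Eq. (13) tend to $1$ as $\eta\to0$. The cost, compared with [Gao15, OMW19], is that each test is revisited many times.

As an example, consider single-copy event finding [BB24]. Some test accepts with probability above $1-\epsilon$, and the acceptance probabilities that are at most $1-\epsilon$ sum to $\beta$. Theorem 5 of [BB24] shows that randomly chosen projective tests find a test of the first kind with probability at least $(1-\epsilon)^7/(1296(1+\beta)^3)$. It also bounds the probability of any acceptance by $2\sum_kp_k$.

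Take $\eta=1$ and $\gamma=\frac12$, so that at most $M$ measurements are used on average. Let $g>1-\epsilon$ be the total acceptance probability of the tests of the first kind. Summing Eq. (12) over them gives success probability at least
$$\frac{(1-\epsilon)\,g}{1+2g+2\beta}\ge\frac{(1-\epsilon)^2}{3+2\beta},$$
with the same bound $2\sum_kp_k$ on any acceptance.

### 4.4. An Exact Circuit with the Optimal Order of Calls

Cheng notes the absence of a quantum algorithm for the Hayashi–Nagaoka decoder. The algorithm of [GLM+22] for the pretty-good measurement is approximate, and its cost depends on condition numbers. Here we attain Eq. (1) exactly, with a different measurement that is polynomial in the tests. A square-root speedup for deciding whether *some* test accepts is known from the fast OR lemma of [BKL+19].

We work in finite dimensions. A *call* is one use of $U=\sum_m|m\rangle\langle m|\otimes U_m$ or of its inverse. The unitary $U_m$ acts on the system and on a workspace initialized to $|0\rangle$, and afterwards a designated qubit reads $1$ with effect $T_m$. We count only calls, and allow exact gates that do not depend on the tests.

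**Theorem 7 (Exact implementation).** *In this model, there is a circuit with at most $2\pi\sqrt M+17$ calls whose measurement satisfies Eq. (1) for every family of $M$ tests. Any circuit with this guarantee makes $\Omega(\sqrt M)$ calls.*

We use quantum singular value transformation in the following form [GSLW19, Corollary 18 and Lemma 19]. Let $W=\widetilde PVP$, where $V$ is unitary and $P,\widetilde P$ are projections. Let $y\,h(y^2)$ be a real polynomial of odd degree $r$, bounded by $1$ in absolute value on $[-1,1]$. Then a circuit with $r$ uses of $V$ or $V^\dagger$, one extra qubit, and gates depending only on $h,P,\widetilde P$ implements $W\,h(W^\dagger W)$ as the Kraus operator of a heralded outcome.

*Proof.* Lemma 1 in Appendix A provides $L\ge\sqrt M$ and a real polynomial $f$ of degree $\lceil\pi\sqrt M\rceil+7$ such that
$$s\,f(s)^2\le1,\qquad(2-f(s))^2\le s\qquad(0\le s\le L^2).\tag{15}$$
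Put $F=f(S)$ and $\Pi_m=FT_mF$. Since $0\le S\le L^2\mathbb 1$, the first inequality shows that $\{\Pi_m\}$ is a measurement. The parallelogram identity gives
$$FT_mF+(2\mathbb 1-F)T_m(2\mathbb 1-F)=2T_m+2(F-\mathbb 1)T_m(F-\mathbb 1)\ge2T_m .$$
The second term on the left is at most $(2\mathbb 1-F)^2\le S$. Hence $\Pi_m\ge2T_m-S$, which is Eq. (1).

To implement this measurement, prepare the index register in uniform superposition, prepare a flag qubit with amplitude $\sqrt M/L$ on $|1\rangle$, and apply $U$. Let $W$ be the block of this unitary in which all ancillas start in $|0\rangle$, and both the flag and the designated qubit end in $|1\rangle$. Then
$$W^\dagger|m\rangle\langle m|W=T_m/L^2,\qquad W^\dagger W=S/L^2 .$$
By Eq. (15), the odd polynomial $Ly\,f(L^2y^2)$ is bounded by $1$ in absolute value on $[-1,1]$. Its degree is $2\lceil\pi\sqrt M\rceil+15\le2\pi\sqrt M+17$. Singular value transformation implements the Kraus operator $LWF$. Measuring the index register afterwards gives the effects $FT_mF$.

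For the lower bound, take a one-dimensional system with one test equal to $1$ and all others equal to $0$. Eq. (1) forces the circuit to find the marked index with certainty. This requires $\Omega(\sqrt M)$ calls [BBBV97]. ∎

## 5. Conclusions

The classical union bound holds for arbitrary quantum tests as an operator inequality, with both coefficients equal to one. It is achieved by monitoring all tests and reporting the first click, and neither coefficient can be lowered uniformly in $M$. The Jordan quotient can replace the square-root quotient in any argument that uses the decoder only through Eq. (2).

We leave the following questions open.

- Theorem 3 is sharp as $M\to\infty$. For $M=2$, the measurement $\Pi_1=\frac12(\mathbb 1+T_1-T_2)$, $\Pi_2=\mathbb 1-\Pi_1$ gains a factor $\frac12$ in Eq. (1). Can the right side of Eq. (1) always be multiplied by $(M-1)/M$? The case $p=1$, $d=M-1$ of Theorem 3 shows that no smaller factor is possible.
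- Do mutually independent codewords attain the dependence-testing bound, with its factor $(M-1)/2$, on every classical-quantum channel? By Theorem 5, a proof must use more than pairwise independence.
- For which matrices $(b_{mk})$ is $\mathbb 1-\Pi_m\le\mathbb 1-T_m+\sum_{k\ne m}b_{mk}T_k$ attainable for all tests? Remark 1 provides the matrices $b_{mk}=w_k/w_m$ and their convex combinations.

## Appendix A. A Polynomial Normalizer

The rational function $2/(1+s)$ satisfies both inequalities in Eq. (15), with equality in both at $s=1$ and in the second at $s=0$. We approximate it by a polynomial whose error vanishes at these points.

**Lemma 1.** *Let $M\ge2$, $n=\lceil\pi\sqrt M\rceil+8$ and $L=1/\sin(\pi/n)$. Then $L\ge\sqrt M$, and there is a real polynomial $f$ of degree $n-1$ satisfying Eq. (15).*

*Proof.* We have $n\ge13$, so $u:=\pi/n<\frac14$ and $L\ge n/\pi\ge\max\{4,\sqrt M\}$. Let $C_n$ be the Chebyshev polynomial of the first kind, and put
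$$w(s)=\tfrac12\big(1-C_n(1-2s/L^2)\big).$$
For $0\le x\le L$ we have $w(x^2)=\sin^2(n\arcsin(x/L))\in[0,1]$.

The function $\sin(n\arcsin(x/L))$ vanishes at $x=0$ and at $x=1$. On $[0,2]$, its derivative is at most $n/\sqrt{L^2-4}\le2\pi/\sqrt3<4$ in absolute value. Hence
$$w(x^2)\le16\min\{x^2,(1-x)^2\}\qquad(0\le x\le2).$$

Next, $w(-1)=-\sinh^2(nz)$, where $z=\operatorname{arsinh}(\sin u)\ge u-u^3/3$. Thus $nz\ge\pi(1-\frac1{48})>3$, and $|w(-1)|>100$.

Put $r(s)=2w(s)/w(-1)$. Then $|r(x^2)|\le\frac12\min\{x^2,(1-x)^2\}$ on $[0,2]$, and $|r(x^2)|\le\frac1{50}$ on $[0,L]$. We claim that
$$|r(x^2)|\le(1-x)^2\min\{x,1/x\}\qquad(0<x\le L).\tag{16}$$
For $x\le\frac12$, the right side is at least $x/4\ge x^2/2$. For $\frac12\le x\le2$, it is at least $(1-x)^2/2$. For $x\ge2$, it is at least $\frac12$. This proves Eq. (16).

Since $r(-1)=2$, the function
$$f(s):=\frac{2-r(s)}{1+s}$$
is a polynomial of degree $n-1$, and $f(0)=2$. For $0<x\le L$, Eq. (16) gives
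$$x\,|f(x^2)|\le\frac{2x+(1-x)^2}{1+x^2}=1,\qquad|2-f(x^2)|\le\frac{2x^2+x(1-x)^2}{1+x^2}=x .$$
Squaring gives Eq. (15). ∎
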